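# NONLINEAR PRICE IMPACT AND THE LIMITS OF REBALANCING

Claude

*Autonomous unpublished manuscript*

An investor with constant relative risk aversion trades a safe asset and a geometric Brownian motion, with a frictionless target weight in $(0,1)$. Price impact is a power of order flow measured against market capitalization, a specification that Guasoni and Weber (2020) approximate by measuring order flow against wealth. We show that their long-run expansion does not carry over: however small the impact $\lambda$, no strategy has a higher equivalent safe rate than buy-and-hold. For risk aversion above one, we find the optimal log certainty equivalent at every horizon $T$, up to an error of order $\log(2+T)$ that is uniform in $\lambda\le1$. In the same range, and apart from one borderline case, we also find the exact multiple of $\log(1/\lambda)$ up to which their shape equation gives the leading-order loss.

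KEY WORDS: Price Impact, Capacity, Long Run, Buy-and-Hold.

MATHEMATICS SUBJECT CLASSIFICATION (2020): 91G10, 93E20

JEL CLASSIFICATION: G11, G12

## 1. INTRODUCTION

The cost of a trade depends on its size relative to the market. Guasoni and Weber (2020) start from this premise, and then treat the ratio of the investor's wealth to the market's size as constant. In the resulting model, impact of magnitude $\lambda$ and elasticity $\alpha$ lowers the equivalent safe rate by about $\bar c\,\lambda^{2/(\alpha+3)}$, with $\bar c$ determined by their shape equation.

This paper asks how much of this formula survives when the ratio is allowed to move. We keep their assets, preferences and impact function, with a frictionless weight in $(0,1)$, and let market depth be proportional to capitalization. For risk aversion above one and $\lambda\le 1$, the optimal log certainty equivalent of a unit of wealth turns out to be

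$$
\min\Big\{\beta_0T,\ \ \beta_*T+\kappa\ell+A\,(T-\ell/\nu)_+^{1/3}\Big\}+O(\log(2+T)),\qquad \ell=\frac1\alpha\log\frac1\lambda. \tag{1}
$$

Here $\beta_0$ is the frictionless rate, $\beta_*<\beta_0$ is the buy-and-hold rate, and $\kappa,\nu,A$ are explicit.

The analysis has three consequences. First, the long-run loss is $\beta_0-\beta_*$ for every $\lambda>0$, a conclusion that also holds for risk aversion below one. No other exogenous depth process restores a power law in $\lambda$ either.

Second, the shape equation remains accurate for horizons that diverge as impact vanishes. Its formula, averaged along the frictionless portfolio, is asymptotically exact up to an explicit multiple of $\ell$. Just beyond this threshold it is wrong by a power of $\lambda$, except possibly in one borderline case.

Third, formula (1) measures what rebalancing is worth at longer horizons. Low impact adds the one-time gain $\kappa\ell$. Further trading adds $AT^{1/3}$ in paper wealth, where $A$ is independent of $\lambda$ and is positive on an explicit range of parameters.

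The main mathematical difficulty is that effective impact is controlled by the investor and is not ergodic. We split the problem at the time when wealth reaches the market's capacity. Before that time, we join two exact frictionless solutions along a moving front. Afterwards, wealth is governed by the running maximum and the largest drawdown of the price.

Section 2 discusses related work and Section 3 sets up the model. Section 4 states the results and Section 5 interprets them. Section 6 explains (1) informally, and Section 7 treats variants. Proofs are in the appendix.

## 2. LITERATURE REVIEW

*Long-run* results with wealth-scaled impact are due to Guasoni and Weber (2017, 2020). Their theorems are not in question here, and their model involves no approximation if the investor represents the whole market. Section 7 of the 2020 paper multiplies impact by a bounded exogenous factor. It does not cover the ratio of wealth to capitalization, which depends on the strategy. Proportional costs are scale invariant, so the issue does not arise for them (Gerhold et al., 2014).

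*Fixed-horizon* expansions allow liquidity to vary. Moreau et al. (2017) treat linear impact, and express the loss as an average of local losses under the marginal pricing measure. Cayé et al. (2020) treat nonlinear impact with exponential utility, and Bayraktar et al. (2021) with power utility from consumption and several assets. These are the closest precedents for Theorem 5(i), whose formula and corrector argument follow their pattern. What is new there is the growing horizon and its sharp limit. We are not aware of a counterpart to (1).

Three other ideas enter our analysis. That superlinear costs bound wealth path by path is the market bound of Guasoni and Rásonyi (2015), and Lemma 8 is a refinement that uses the budget constraint. The exponent $1/3$ comes from the confinement tradeoff of Donsker and Varadhan (1975). The change of target in Section 5.2 resembles the change of effective risk aversion under a drawdown constraint (Grossman and Zhou, 1993).

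## 3. MODEL AND PRELIMINARIES

**3.1. Market and Preferences.** Let $W$ be a Brownian motion on a filtered probability space. The safe rate is zero, and the risky quote is

$$S_t=e^{L_t},\qquad L_t=mt+\sigma W_t,\qquad m=\mu-\sigma^2/2 .$$

Fix $\alpha\in(0,1]$ and a risk aversion $0<\gamma\ne1$, and write $p=1+\alpha$ and $k=\gamma-1$. We assume throughout that

$$\bar Y:=\mu/(\gamma\sigma^2)\in(0,1).$$

The investor holds $\theta_t$ shares and cash $C_t$, so that wealth is $X_t=C_t+\theta_tS_t$ and the risky weight is $Y_t=\theta_tS_t/X_t$. Initially $X_0=1$ and $Y_0\in[0,1]$. Capitalization is a constant multiple of $S_t$. Impact proportional to the $\alpha$-th power of order flow over capitalization therefore gives

$$dC_t=-S_t\big(\dot\theta_t+\lambda|\dot\theta_t|^p\big)dt. \tag{2}$$

**Definition 1.** An admissible strategy is a progressively measurable rate $\dot\theta$, locally $p$-integrable in time, for which $X$ stays positive. Set

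$$\mathrm{CE}_T(\theta)=E[X_T^{-k}]^{-1/k},\qquad V(T,\lambda)=\sup_\theta\log\mathrm{CE}_T(\theta),\qquad \mathrm{ESR}(\theta)=\limsup_{T\to\infty}\frac{\log \mathrm{CE}_T(\theta)}T .$$

**Remark 2.** Admissibility forces $Y_t\in[0,1]$. Indeed, for $t<t'$, maximizing over the trading rate gives

$$X_{t'}\le C_t+\theta_tS_{t'}+\lambda^{-1/\alpha}\int_t^{t'}S_s|S_{t'}/S_s-1|^{p/\alpha}ds .$$

If $C_t<0$ or $\theta_t<0$, then $C_t+\theta_ts$ is negative on an interval of prices $s$. With positive probability the price reaches this interval in an arbitrarily short time while staying in a fixed compact subset of $(0,\infty)$. Wealth then becomes negative.

Define the *spare capacity* $z$, the turnover $u$ and the cost rate $\eta$ by

$$z_t=\ell+\log(S_t/X_t),\qquad u_t=\dot\theta_tS_t/X_t,\qquad \eta_t=e^{-\alpha z_t}|u_t|^p ,$$

with $\ell$ as in (1). Itô's formula gives

$$
\begin{aligned}
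d\log X&=\big(Ym+\tfrac{\sigma^2}2Y(1-Y)-\eta\big)dt+\sigma Y\,dW,\\
dY&=\big(Y(1-Y)(\mu-\sigma^2Y)+u+Y\eta\big)dt+\sigma Y(1-Y)\,dW .
\end{aligned}\tag{3}
$$

Freezing $z_t\equiv\ell$ in $\eta$ yields exactly the model of Guasoni and Weber (2020).

Two facts are used repeatedly. Lowering $\lambda$ preserves admissibility and increases wealth. Restarting at a stopping time $\tau$, with price and wealth normalized to one, gives the same model with $z_\tau$ in place of $\ell$.

**3.2. Benchmarks.** The frictionless rate and the rate of the risky asset alone are $\beta_0=\mu^2/(2\gamma\sigma^2)$ and $\beta_1=\mu-\gamma\sigma^2/2$. The payoff $S_T^\xi$ has rate

$$b(\xi)=\xi m-\tfrac{k\sigma^2}2\xi^2=\beta_0-\tfrac{\gamma\sigma^2}2(\xi-\bar Y)^2-\tfrac{\sigma^2}2\xi(1-\xi).$$

Set $\beta_*=\max_{[0,1]}b$ and $\Delta=\beta_0-\beta_*$. The second expression shows that $\Delta>0$.

For the rest of this section let $\gamma>1$. If $dG=g_1dt+g_2dW$ with $g_2$ bounded, write $\mathcal DG=g_1-kg_2^2/2$. Then

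$$\exp\Big(-kG_t+k\int_0^t\mathcal DG\,ds\Big)\ \text{is a martingale.}\tag{4}$$

For $q\in[0,1]$, completing the square in (3) gives

$$\mathcal D(\log X+qz)=\Lambda(q)-\tfrac{\sigma^2}2(1-q)(\gamma-kq)\big(Y-y(q)\big)^2-(1-q)\eta, \tag{5}$$

where

$$y(q)=1-\frac{\gamma(1-\bar Y)}{\gamma-kq},\qquad \Lambda(q)=\beta_1+\frac{\sigma^2\gamma^2(1-\bar Y)^2(1-q)}{2(\gamma-kq)} .$$

Taking $q=0$ shows that $V\le\beta_0T$. The function $\Lambda$ decreases from $\beta_0$ to $\beta_1$, with $\Lambda'=-\sigma^2(1-y)^2/2$ and $\Lambda''<0$. The solution of $\Lambda(\kappa)=\beta_*$ is

$$\kappa=\frac{\gamma\Delta}{\gamma\Delta+\beta_*-\beta_1}\in(0,1].$$

The corresponding weight $y_*=y(\kappa)$ lies in $(0,\bar Y)$, and equals

$$y_*=\begin{cases}\bar Y(1-\gamma\bar Y)/(1-\bar Y),&m\le0,\\ 1/(4\gamma(1-\bar Y)),&0<m<k\sigma^2,\\ 1-\gamma(1-\bar Y),&m\ge k\sigma^2.\end{cases}$$

Finally, set

$$\nu_0=\tfrac{\sigma^2}2(1-\bar Y)^2,\qquad \nu=\tfrac{\sigma^2}2(1-y_*)^2=-\Lambda'(\kappa),\qquad j_*=\frac{\bar Y-y_*}{1-\bar Y}.$$

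Computing $\Lambda(0)-\Lambda(\kappa)$ gives

$$\Delta/\kappa=(1+j_*)\nu_0<\nu. \tag{6}$$

**3.3. The Shape Equation.** We use one result of Guasoni and Weber (2020, Theorem 5), stated here for a rescaled antiderivative of their shape function. There is $c_\alpha>0$, depending only on $\alpha$, such that for

$$\bar c=c_\alpha\big[(\sigma^2/2)^3\gamma\bar Y^4(1-\bar Y)^4\big]^{\frac{\alpha+1}{\alpha+3}}$$

the equation

$$\tfrac{\gamma\sigma^2}2x^2+\tfrac{\sigma^2}2\bar Y^2(1-\bar Y)^2\varphi''(x)+\min_v\big(|v|^p+v\varphi'(x)\big)=\bar c \tag{7}$$

has a solution $\varphi\in C^2(\mathbb R)$ with the following behavior. As $|x|\to\infty$, $\varphi'(x)$ has the sign of $x$, and the minimum in (7) is asymptotic to $-\gamma\sigma^2x^2/2$.

In particular $\varphi'=O(|x|^{2\alpha/p})$ and $\varphi''=o(x^2)$. We normalize $\min\varphi=0$. The minimizer in (7) is $\hat v=-\operatorname{sgn}(\varphi')|\varphi'/p|^{1/\alpha}$.

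## 4. MAIN RESULT

The first theorem shows that the long-run loss does not shrink with $\lambda$.

**Theorem 3.** *Let $0<\gamma\neq1$, $\lambda>0$ and $Y_0\in(0,1)$. Every admissible strategy satisfies $\mathrm{ESR}(\theta)\le\beta_*=\beta_0-\Delta$, with equality for $\dot\theta\equiv0$.*

The second describes all horizons. For $\gamma>1$, let $\varpi=\pi$ if $0<m<k\sigma^2$, let $\varpi=\pi/2$ if $m=k\sigma^2$, and let $\varpi=0$ otherwise. Define

$$A=\frac3{2(\gamma-1)}\Big(\frac{\varpi\, m}{(1+\alpha)\sigma}\Big)^{2/3}.$$

Thus $A>0$ exactly when $\frac1{2\gamma}<\bar Y\le1-\frac1{2\gamma}$.

**Theorem 4.** *Let $\gamma>1$. There is $K=K(\mu,\sigma,\gamma,\alpha)$ such that, for all $T\ge0$, $\lambda\in(0,1]$ and $Y_0\in[0,1]$,*

$$\Big|V(T,\lambda)-\min\big\{\beta_0T,\ \beta_*T+\kappa\ell+A(T-\ell/\nu)_+^{1/3}\big\}\Big|\le K\log(2+T).$$

The third concerns the loss $\mathrm{LOS}(T,\lambda)=\beta_0T-V(T,\lambda)$ in the region where it is small. Along the frictionless portfolio, and under the measure weighted by its terminal utility, $z$ is a Brownian motion with drift $-\nu_0$ and variance rate $2\nu_0$. Averaging the Guasoni–Weber loss $\bar c\,(e^{-\alpha z_t})^{2/(\alpha+3)}$ thus gives the prediction

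$$\Pi(T,\lambda)=\bar c\,\lambda^{\frac2{\alpha+3}}\int_0^Te^{a(1+a)\nu_0t}dt,\qquad a=\frac{2\alpha}{\alpha+3}.$$

Define the thresholds

$$\rho_1=\frac1{(1+a+\max\{a,j_*\})\nu_0}\ <\ \rho_2=\frac1{(1+j_*)\nu_0}.$$

**Theorem 5.** *Let $\gamma>1$, $Y_0=\bar Y$ and $f_\rho(j)=j(1+j)\nu_0\rho-j$. The following hold for fixed $\rho>0$ as $\lambda\downarrow0$.*

*(i) If $\rho<\rho_1$, then $\mathrm{LOS}/\Pi\to1$ uniformly for $1\le T\le\rho\ell$.*

*(ii) If $\rho_1<\rho<\rho_2$ and $T=\rho\ell$, then*

$$\frac{\log \mathrm{LOS}}\ell\to\min_{j\ge j_*}f_\rho(j)<0,\qquad\text{whereas}\qquad\frac{\log\Pi}\ell\to f_\rho(a).$$

*The first limit is strictly larger than the second if $a<j_*$, and strictly smaller if $a>j_*$.*

*(iii) If $\rho>\rho_2$ and $T=\rho\ell$, then $\mathrm{LOS}/\ell\to\Delta(\rho-\rho_2)$.*

When $a=j_*$ the two limits in (ii) agree, and we do not determine whether $\mathrm{LOS}/\Pi\to1$ in that range.

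## 5. IMPLICATIONS

**5.1. Equivalent Safe Rate.** Take the parameters of Guasoni and Weber (2020): $\mu=8\%$, $\sigma=16\%$, $\gamma=5$ and $\alpha=1/2$. Then $\beta_0=2.5\%$ and $\beta_*=2.205\%$, so any positive impact costs $29.5$ basis points a year in the long run. Moreover $\kappa\approx0.71$, $A\approx0.34$, $\rho_1\approx214$ and $\rho_2\approx240$.

For $\lambda=0.1\%$, both thresholds correspond to about three thousand years. For these parameters, Theorem 5(i) therefore supports the shape equation at horizons of practical interest. What fails is its interpretation as a long-run rate for an investor distinct from the market, because the limits $T\to\infty$ and $\lambda\downarrow0$ do not commute.

**5.2. Trading Strategies.** Beyond the horizon $\rho_2\ell$, capacity affects the target while trading is still almost free. Let $Q_*$ be the law under which $\mu$ is replaced by $\sigma^2y_*$, and let $\tau=T\wedge\inf\{t:z_t=0\}$.

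**Proposition 6.** *Under the assumptions of Theorem 4, every admissible strategy satisfies*

$$\log\mathrm{CE}_T(\theta)\le\beta_*T+\kappa\ell+AT^{1/3}+K\log(2+T)-\frac{(1-\kappa)\sigma^2}2E_{Q_*}\!\int_0^\tau(Y_t-y_*)^2dt .$$

Suppose that $\kappa<1$ and $T=\rho\ell$ with $\rho>\rho_2$. For a strategy within $o(\ell)$ of the optimum, the last expectation is $o(\ell)$. Yet $E_{Q_*}\tau$ is of order $\ell$, because $z$ has bounded volatility and drift bounded below. Under $Q_*$, such a strategy must therefore stay near $y_*$ for most of the time before $\tau$. In the example, $y_*\approx13\%$, while $\bar Y=62.5\%$.

## 6. HEURISTICS

While $z$ is large, trading is nearly free, and (5) says that the weight $y(q)$ earns the rate $\Lambda(q)$ on $\log X+qz$. An investor who will not exhaust capacity puts no value on $z$, which leads to $\beta_0T$. An investor who will exhaust it earns $\beta_*$ afterwards. Capacity must then be valued at the price $q$ that makes the date of exhaustion irrelevant. This means $\Lambda(q)=\beta_*$, and leads to $\beta_*T+\kappa\ell$. In the dominant scenario $z$ falls at speed $\nu$, leaving a time $T-\ell/\nu$ at capacity.

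At capacity, sales yield proceeds at a rate of at most a constant times the price. Purchases are different: cash raised at a peak buys about $e^{d/p}$ times the original holding after the log price falls by $d$. If $0<m<k\sigma^2$, expected utility is dominated by paths with no trend, and the worst of them also avoid large drawdowns. Staying in a band of width $d$ has probability about $\exp(-\sigma^2\pi^2T/(2d^2))$. Balancing this exponent against a gain linear in $d$ gives $d\propto T^{1/3}$.

## 7. MODEL EXTENSION

The next proposition varies the depth process and the valuation of the final position.

**Proposition 7.** *(i) Replace the cost $\lambda S|\dot\theta|^p$ in (2) by $\lambda|S\dot\theta|^p/N^\alpha$, where the depth $N$ is any positive continuous adapted process unaffected by the strategy. Then the maximal equivalent safe rate is the same for all $\lambda>0$.*

*(ii) Theorems 3 and 4 remain true if $\lambda$ in (2) is multiplied by a progressively measurable process that is bounded above and away from zero. The constant $K$ then depends on the bounds.*

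*(iii) If utility is derived from $C_T$ instead of $X_T$, Theorem 4 holds for $T\ge2$ with $A$ replaced by zero.*

By (i), a long-run loss proportional to a power of $\lambda$ requires depth that responds to the investor. By (iii), the cube-root term is a gain in paper wealth that liquidation erases, while the gain $\kappa\ell$ can be cashed.

## APPENDIX A

The letter $K$ denotes positive constants that may change between occurrences and do not depend on $T$, $\lambda$, $Y_0$ or the strategy.

### A.1. Trading at Capacity

Define

$$M_t=\max_{s\le t}S_s,\qquad D_T=\max_{t\le T}\log(M_t/S_t),\qquad \Xi_T=M_T+S_Te^{D_T/p}.$$

**Lemma 8.** *If $\lambda=1$ and $X_0\le1$, every admissible strategy satisfies $C_T\le(1+T)M_T$ and $X_T\le(2+T)\,\Xi_T$.*

*Proof.* Let $\psi=\dot\theta+|\dot\theta|^p$. Since $\psi\ge-1$, the bound on cash follows from (2). As $C\ge0$ and $M$ increases, $d(C/M)\le-(S/M)\psi\,dt$. Hence $\int_0^T(S/M)\psi\,dt\le1$, and so $\int_0^T(S/M)\psi^+dt\le1+T$.

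Now $S/M\ge e^{-D_T}$ and $(\dot\theta^+)^p\le\psi^+$. Hölder's inequality gives

$$\theta_T\le1+T^{1-1/p}\big((1+T)e^{D_T}\big)^{1/p}\le(2+T)e^{D_T/p}.\qquad\square$$

**Proposition 9.** *Let $\gamma>1$. For all $T\ge0$ and $Y_0\in[0,1]$,*

$$-\tfrac1k\log E[\Xi_T^{-k}]\le\beta_*T+AT^{1/3}+K\log(2+T), \tag{8}$$

$$V(T,1)\ge\beta_*T+AT^{1/3}-K\log(2+T). \tag{9}$$

*Proof.* Both claims are clear for bounded $T$, so let $T$ be large. Let $\xi$ maximize $b$ on $[0,1]$, and define $dP_*/dP=S_T^{-k\xi}e^{k\beta_*T}$. Under $P_*$, the drift of $L$ is $m_*=m-k\xi\sigma^2$. For any positive payoff $U$,

$$E[U^{-k}]=e^{-k\beta_*T}E_*\big[(U/S_T^\xi)^{-k}\big]. \tag{10}$$

If $0<m\le k\sigma^2$, then $\xi=m/(k\sigma^2)$ and $m_*=0$. With $n=k\xi/p$, we then have

$$kAT^{1/3}=\min_{d>0}\Big(nd+\frac{\sigma^2\varpi^2T}{2d^2}\Big), \tag{11}$$

and the minimizer is of order $T^{1/3}$.

*Step (i): proof of (8).* In each case we restrict the expectation in (10) to one event.

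If $m\le0$, then $\xi=0$. The events $\{\max L\le1\}$ and $\{L_T-\min L\le1\}$ each have probability at least $T^{-1/2}/K$. Both are decreasing in the increments of $L$. By Harris's inequality, applied on grids and passed to the limit, their intersection has probability at least $1/(KT)$. On the intersection, $\Xi_T\le e+e^2$.

If $m>k\sigma^2$, then $\xi=1$ and $c=2m_*/\sigma^2>0$. The process $(M/S)^c-c\log M$ is a local $P_*$-martingale. Stopping when the drawdown reaches $d$ gives $e^{cd}P_*(D_T\ge d)\le1+cE_*\log M_T\le KT$. Hence $\Xi_T/S_T\le2e^{D_T}\le T^K$ with probability at least $1/2$.

In the remaining cases, let $d$ be the minimizer in (11). If $0<m<k\sigma^2$, take the event that $L$ stays in $(-d,1)$ and $|L_T+d/p|\le1$. If $m=k\sigma^2$, take the event that $\log(M/S)$ stays below $d$ and ends below $1$. By Lévy's theorem, this last process has the law of $|\sigma W|$.

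On either event $\Xi_T/S_T^\xi\le Ke^{\xi d/p}$. Since $T/d^2\to\infty$, the first term dominates the eigenfunction expansion of killed Brownian motion. The event therefore has probability at least $T^{-K}\exp(-\sigma^2\varpi^2T/(2d^2))$, and (8) follows from (11).

*Step (ii): reduction of (9) to the endowment $C_0=\theta_0=1$.* Let $\upsilon=2^{-1/\alpha}$. Selling at a rate $r\le\upsilon$ yields cash at a rate of at least $rS/2$.

During $[0,1]$, sell at rate $\upsilon/2$ if $Y_0\ge1/2$, and otherwise buy at rate $1/(8M_t)$. At time one, both cash and stock are worth at least $\zeta=\frac\upsilon4\exp(-2\max_{[0,1]}|L|)$. From then on, trade only with $\zeta$ in cash and $\zeta$ in stock. After normalization this is the endowment $C_0=\theta_0=S_0=1$, with impact $(\zeta/S_1)^\alpha\le1$.

The variable $\zeta^{-k}$ is integrable and independent of later returns, so it suffices to treat this endowment. If $A=0$, holding it gives $X_T\ge S_T^\xi$, which proves (9). Assume henceforth that $0<m\le k\sigma^2$.

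*Step (iii): the strategy.* Define $\hat C$ and $r_t\ge0$ by

$$\frac{d\hat C}{dt}=\frac{\upsilon S}{2T}-\frac{\hat C}T,\qquad\hat C_0=1,\qquad r+r^p=\frac{\hat C}{TS},$$

and trade at the rate $\dot\theta=r-\upsilon/T$. Because $|\dot\theta|^p\le r^p+(\upsilon/T)^p$, we have $C\ge\hat C>0$. Also $\theta_t\ge\frac12+\int_0^tr\,ds$.

Set $R_t=\log\big((1+\int_0^tS\,ds)/S_t\big)$ and $J=\int_0^Te^{R_t/p}dt$. Then

$$dR=e^{-R}dt-dL,\qquad KT\,\hat C_t\ge S_te^{R_t}=\exp\int_0^te^{-R}ds .$$

The definition of $r$ implies $r\ge(\hat C/(2TS))^{1/p}-1$, whence $\theta_T\ge(1+J)/(KT^3)$. Let $h=k(1-\xi)$. From $X_T\ge C_T^{1-\xi}(\theta_TS_T)^\xi$ we obtain

$$E_*\big[(X_T/S_T^\xi)^{-k}\big]\le T^KE_*\Big[e^{-h\int_0^Te^{-R}dt}(1+J)^{-k\xi}\Big]. \tag{12}$$

*Step (iv): a confinement estimate.* For $d\ge1$, let $U_d(x)=he^{-x}+e^{(x-d)/p}$. We claim that there is a constant $K_0$ such that, with $w=\varpi/(d+K_0)$,

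$$E_*\exp\Big(-\int_0^TU_d(R_t)dt\Big)\le Kd\,e^{-\sigma^2w^2T/2}. \tag{13}$$

By Itô's formula, it suffices to find a $C^1$, piecewise $C^2$ function $g\ge1/(Kd)$ with $g(0)\le1$ and

$$\tfrac{\sigma^2}2(g''+w^2g)+e^{-x}g'\le U_d\,g. \tag{14}$$

Let $B$ be a large constant. If $h>0$, set $B'=1+2/h$, $K_0=2B+2B'$, and $g(x)=\cos(w(x-d/2))$ on $[-B,d+B]$. On this interval $|g'|/g\le\vartheta:=w\cot(wB')\le1/B'$, so (14) holds.

At distance $s$ beyond either endpoint, let $g$ be its endpoint value times $(1+e^{-2\vartheta s})/2$. Then $|g'|\le hg/2$ and $g''\le2g$. Outside the interval, $U_d-he^{-x}/2\ge\min\{he^B/2,e^{B/p}\}$, so (14) holds there for large $B$.

If $h=0$, set $K_0=2B+2$ and $g(x)=\cos(w(x+B+1))$ on $[-B,d+B]$. Extend $g$ to the right as before, with $B'=1$, and to the left linearly. Since $g'\le0$, only the left side needs a new check. At distance $s$ from $-B$, inequality (14) follows from $\frac{\sigma^2}2w^2(1+s)\le e^{B+s}w\sin w$, which is true for large $B$. This proves (13).

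*Step (v): conclusion.* On the event $\{e^{(d-1)/p}\le1+J<e^{d/p}\}$,

$$(1+J)^{-k\xi}\le e^{-n(d-1)}\exp(1-e^{-d/p}J).$$

Summing (13) over integers $d\ge1$ bounds the last expectation in (12) by

$$K\sum_{d\ge1}d\exp\Big(-nd-\frac{\sigma^2\varpi^2T}{2(d+K_0)^2}\Big)\le KT^2e^{-kAT^{1/3}} .$$

Here (11) controls the terms with $d\le T$, and the rest are exponentially small in $T$. Together with (10), this proves (9). $\square$

### A.2. Proof of Theorem 3

Without trading, $X_T\ge\min\{Y_0,1-Y_0\}S_T^\xi$ for every $\xi\in[0,1]$, so the rate is at least $\beta_*$.

If $\lambda<1$, multiplying all holdings by $\lambda^{1/\alpha}$ gives a strategy for unit impact. Lemma 8 and monotonicity in $\lambda$ thus imply

$$X_T\le\max\{1,\lambda^{-1/\alpha}\}(2+T)\,\Xi_T .$$

For $\gamma>1$, the claim follows from (8).

For $\gamma<1$, divide $[0,T]$ into $\lceil T\rceil$ equal intervals, and let $\Omega_T$ be the largest oscillation of $L$ on one of them. For each fixed $c$, $Ee^{c\Omega_T}=O(T)$. Summing over grid points $r\le s$,

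$$\Xi_T\le e^{2\Omega_T}\sum_{r\le s}\big(S_r+S_T(S_r/S_s)^{1/p}\big).$$

Each of these $O(T^2)$ terms has the form $\exp\int_0^T\xi_t\,dL_t$, with $\xi_t\in[0,1]$ deterministic. For $\delta\in(0,1)$, its moment of order $c=(1-\gamma)(1+\delta)$ is at most $\exp(c(\beta_*+K\delta)T)$. Hölder's inequality gives $\mathrm{ESR}(\theta)\le\beta_*+K\delta$, and $\delta$ is arbitrary. $\square$

### A.3. Proof of Theorem 4

For bounded $T$, it suffices to compare with not trading and to use $V\le\beta_0T$. Let $T$ be large.

*Step (i): upper bound.* Put $s_0=T-\ell/\nu$. If $s_0\le K$, then (6) gives $\Delta T\le\kappa\ell+K$, and $V\le\beta_0T$ suffices. We may thus assume that $s_0\ge1$ and $\delta:=\frac A3s_0^{-2/3}<\Delta$.

Choose $q\in(0,\kappa]$ with $\Lambda(q)=\beta_*+\delta$. By concavity of $\Lambda$ and of the cube root,

$$q\le\kappa-\delta/\nu,\qquad As^{1/3}\le\delta s+\tfrac23As_0^{1/3}\quad(s\ge0).$$

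Let $\tau=T\wedge\inf\{t:z_t=0\}$. Restarting at $\tau$ and applying Lemma 8 and (8) gives

$$-\tfrac1k\log E[X_T^{-k}\mid\mathcal F_\tau]\le\log X_\tau+\beta_*(T-\tau)+A(T-\tau)^{1/3}+K\log T. \tag{15}$$

Let $G=\log X+qz$, so that $\log X_\tau\le G_\tau$. By (4) and (5), $E\exp(-k(G_\tau-\Lambda(q)\tau))\ge e^{-kq\ell}$. Therefore

$$V\le\Lambda(q)T+q\ell+\tfrac23As_0^{1/3}+K\log T\le\beta_*T+\kappa\ell+As_0^{1/3}+K\log T .$$

*Step (ii): a smooth version of the minimum.* Let $\chi(x)=A(x_0+\log(1+e^x))^{1/3}$, with $x_0\ge1$ so large that $\chi'\le\kappa\nu$. Then

$$0\le\chi(x)-Ax_+^{1/3}\le K,\qquad \chi'(x)^2+|\chi''(x)|\le K(1+x_+)^{-4/3}.$$

Choose a constant $N>0$ with $\Lambda''\le-\sigma^2/N$ on $[0,1]$. For remaining time $s\ge0$, define

$$F^0=\beta_0s,\qquad F^1=\beta_*s+\kappa z+\chi(s-z/\nu),\qquad F=-N\log\big(e^{-F^0/N}+e^{-F^1/N}\big).$$

The function $F(s,z)$ is within $N\log2$ of $\min\{F^0,F^1\}$, and its derivatives of orders one to three are bounded. Write $\omega=e^{(F-F^1)/N}\in(0,1)$ and $q=\kappa-\chi'/\nu\in[0,\kappa]$. Then

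$$F_z=\omega q,\qquad F_s=(1-\omega)\beta_0+\omega(\beta_*+\chi'),\qquad F_{zz}=\frac{\omega\chi''}{\nu^2}-\frac{\omega(1-\omega)q^2}N .$$

Strong concavity and Taylor's formula at $\kappa$ give

$$\Lambda(\omega q)\ge(1-\omega)\beta_0+\omega\Lambda(q)+\frac{\sigma^2}{2N}\omega(1-\omega)q^2,\qquad\Lambda(q)\ge\beta_*+\chi'-K\chi'^2 .$$

The concavity gain offsets the second term of $F_{zz}$. Hence, for all $Y\in[0,1]$,

$$-F_s+\Lambda(F_z)+\tfrac{\sigma^2}2(1-Y)^2F_{zz}\ge-K\omega(\chi'^2+|\chi''|)\ge-K(1+s)^{-4/3}. \tag{16}$$

To see the last inequality, use (6) to pick $c<1$ with $c\kappa\nu>\Delta$. If $z\le c\nu s$, the argument of $\chi$ is at least $(1-c)s$. Otherwise $F^1-F^0\ge(c\kappa\nu-\Delta)s$, and $\omega$ is exponentially small in $s$.

*Step (iii): lower bound.* Set $\ell_0=(5/\alpha)\log T$. If $\ell\le\ell_0$, the claim follows from (9) and monotonicity. Otherwise, let $\tau=T\wedge\inf\{t:z_t=\ell_0\}$, and evaluate $F$ at $(T-t,z_t-\ell_0)$. Up to $\tau$, use the feedback

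$$u=-T^2Z,\qquad Z=Y-y(F_z).$$

After $\tau$, use the strategy constructed for (9), which is feasible because effective impact is at most one at that time.

Before $\tau$ we have $e^{-\alpha z}\le T^{-5}$, so $\eta\le|u|/T^3\le1/T$. The target $y(F_z)$ lies in $[y_*,\bar Y]\subset(0,1)$. The coefficients in (3) are locally Lipschitz, and at $Y=0,1$ the diffusion vanishes while the drift points inward. The strategy is therefore admissible.

By Itô's formula, $dZ=(-T^2Z+O(1))dt+O(1)dW$. Set $G=\log X+F-Z^2/T$. Applying (5) at $q=F_z$, and then (16), yields

$$\mathcal DG\ge(2T-K)Z^2-K/T-K(1+T-t)^{-4/3}.$$

Thus $\int_0^\tau\mathcal DG\,dt\ge-K$, and (4) gives $Ee^{-kG_\tau}\le Ke^{-kG_0}$.

We have $F(0,z)\le0$ and $F(s,0)\le\beta_*s+As^{1/3}+K$. It follows from (9) that $E[X_T^{-k}\mid\mathcal F_\tau]\le T^Ke^{-kG_\tau}$. Hence

$$V\ge F(T,\ell-\ell_0)-K\log T\ge F(T,\ell)-K\log T.\qquad\square$$

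### A.4. Proof of Theorem 5

Part (iii) follows from Theorem 4 and (6). For the other parts, let $1\le T\le\rho\ell$, and fix exponents $i,j$ such that

$$j\ge j_*,\qquad(1+j)\nu_0\rho<1,\qquad0<i\le\min\{a,j\}.$$

Constants may now depend on $\rho,i,j$. All $o(1)$ terms have deterministic bounds that are uniform in $T$ and in the strategy.

*Step (i): localization.* Given a strategy, set

$$\varepsilon=e^{-az/2},\quad x=\frac{Y-\bar Y}\varepsilon,\quad v=\varepsilon u,\quad\mathcal J=\tfrac{\gamma\sigma^2}2x^2+|v|^p,\quad I_t=\int_0^t\varepsilon^2\mathcal J\,ds .$$

Then $\eta=\varepsilon^2|v|^p$ and $\mathcal D\log X=\beta_0-\varepsilon^2\mathcal J$. By (4), $X_t^{-k}e^{k\beta_0t-kI_t}$ is the density process of a probability $Q$. Under $Q$, the drift of $z$ is $-\nu_0+\eta+O(|Y-\bar Y|)$, and its volatility is $\sigma(1-Y)$.

Let $\tau$ be the first time, capped at $T$, at which

$$z_t=(1+j)\nu_0(T-t)+\tfrac6i\log\ell\qquad\text{or}\qquad I_t=\ell^{-2}.$$

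For large $\ell$, the process $z$ starts above this line. Let $B_1$ and $B_2$ be the events that the first and second equality hold at $\tau$.

For fixed $c>0$, put $H^c_t=\exp(-cz_t+c(1+c)\nu_0(T-t))$. Let $\mathcal E^c$ be the stochastic exponential of $-c\sigma\int(1-Y)dW^Q$, which is a $Q$-martingale. Since $\int_0^\tau(|Y-\bar Y|+\eta)dt\le K\sqrt{TI_\tau}+I_\tau=o(1)$, on $[0,\tau]$ we have

$$H^c_t=(1+o(1))H_0^c\,\mathcal E^c_t,\qquad\varepsilon_t^2\le e^{-iz_t}\le H^i_t\le\ell^{-6}. \tag{17}$$

On $B_1$ we have $H^j_\tau=\ell^{-6j/i}$. Hence

$$Q(B_1)\le\ell^KH^j_0. \tag{18}$$

*Step (ii): the corrector.* Let $\Phi=\varepsilon^4\varphi(x)$, viewed as a function of $(z,Y)$. Then $\Phi_Y=\varepsilon^3\varphi'$ and $\Phi_{YY}=\varepsilon^2\varphi''$. Because $\varepsilon|x|\le1$ and $|\varphi'|\le K(1+|x|)$,

$$\Phi+|\Phi_z|\le K\varepsilon^4(1+x^2)\le K\varepsilon^2,\qquad|\Phi_{zY}|+|\Phi_{zz}|\le K\varepsilon^3(1+|x|+|x\varphi''|).$$

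Since $\varphi''=o(x^2)$, the quantity $\varepsilon|x\varphi''|/(1+x^2)$ tends to zero with $\varepsilon$, uniformly on $|x|\le1/\varepsilon$. Up to $\tau$, Itô's formula therefore gives

$$d\Phi=\varepsilon^2\Big(v\varphi'+\tfrac{\sigma^2}2\bar Y^2(1-\bar Y)^2\varphi''+o(1)(1+\mathcal J)\Big)dt+d\mathcal M .$$

Here $\mathcal M$ is a $Q$-martingale with $\langle\mathcal M\rangle_\tau\le K\int_0^\tau\varepsilon^6(1+\mathcal J)dt\le K\ell^{-14}$. By (7),

$$dI+d\Phi\ge\varepsilon^2\big(\bar c+o(1)(1+\mathcal J)\big)dt+d\mathcal M, \tag{19}$$

with equality when $v=\hat v(x)$.

*Step (iii): upper bounds on the loss.* Use $v=\hat v(x)$ until $\tau$. This feedback is locally Lipschitz, has bounded $\eta$, and satisfies $\eta\le K\varepsilon^2|u|$. It points inward at $Y=0,1$, so it is admissible.

At $\tau$, switch to the strategy of Theorem 4. By (6), $\kappa z_\tau\ge\Delta(T-\tau)$, so the remaining loss is at most $K\log\ell$. Thus

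$$e^{k\,\mathrm{LOS}}\le E_Q\big[e^{kI_\tau}(1+\ell^K1_{\{\tau<T\}})\big].$$

Equality in (19) and $\Phi\ge0$ give

$$(1-o(1))I_\tau\le(\bar c+o(1))\int_0^\tau\varepsilon^2dt+\varphi(0)e^{-2a\ell}+\mathcal M_\tau .$$

On $B_2$, this forces $\mathcal M_\tau\ge\ell^{-2}/2$. The exponential martingale inequality then yields $Q(B_2)\le\exp(-\ell^{10}/K)$. Taking expectations, and using (17), (18) and $I_\tau\le\ell^{-2}$, we obtain

$$\mathrm{LOS}\le(\bar c+o(1))\,e^{-i\ell}\int_0^Te^{i(1+i)\nu_0t}dt+\ell^KH_0^j. \tag{20}$$

For part (i), take $i=a$ and $j>\max\{a,j_*\}$ with $(1+a+j)\nu_0\rho<1$. Then $H_0^j/H_0^a$ is exponentially small in $\ell$, while $\Pi$ is comparable to $H_0^a$. Hence $\mathrm{LOS}\le(1+o(1))\Pi$.

For part (ii), let $j_\rho=\frac12(\frac1{\nu_0\rho}-1)$ be the minimizer of $f_\rho$. Take $j=\max\{j_*,j_\rho\}$ and $i=\min\{a,j\}$. Since $\rho<\rho_2$, we have $(1+j)\nu_0\rho<1$, that is, $f_\rho(j)<0$. The condition $\rho>\rho_1$ reads $2j_\rho<a+\max\{a,j_*\}$.

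If $a>j_*$, it follows that $i=j<a$ and $f_\rho(j)<f_\rho(a)$. If $a\le j_*$, then $i=a$, $j=j_*$, and

$$f_\rho(j_*)-f_\rho(a)=\nu_0\rho(j_*-a)(a+j_*-2j_\rho)\ge0,$$

with strict inequality when $a<j_*$. In both cases, (20) gives $\mathrm{LOS}\le\ell^Ke^{\ell f_\rho(j)}$.

*Step (iv): lower bound in part (i).* Choose $i,j$ as for part (i) above. Consider any strategy, with loss $\mathcal L=\beta_0T-\log\mathrm{CE}_T(\theta)$. We may assume that $\mathcal L\le\Pi$. Jensen's inequality gives

$$\mathcal L=\tfrac1k\log E_Qe^{kI_T}\ge E_QI_\tau .$$

By Markov's inequality and (18), $Q(\tau<T)\le K\ell^2H_0^a$. Then (17) implies $E_Q[\mathcal E^a_\tau;\tau<T]\le K\ell^{-4}$. Consequently, uniformly in $t<T$,

$$E_Q[\varepsilon_t^2;\,t<\tau]=(1+o(1))\,e^{-a\ell+a(1+a)\nu_0t}. \tag{21}$$

Multiply (19) by $\zeta_t=\min\{1,\ell(T-t)\}$ and integrate by parts. The additional term satisfies $|\zeta'\Phi|\le K\ell\varepsilon^4(1+\mathcal J)=o(1)\varepsilon^2(1+\mathcal J)$. The terminal term satisfies $E_Q[\zeta_\tau\Phi_\tau]\le K\ell^{-6}Q(\tau<T)=o(\Pi)$. By (21),

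$$(1+o(1))E_QI_\tau\ge\bar c\,E_Q\int_0^\tau\zeta\varepsilon^2dt-o(\Pi)=(1-o(1))\Pi .$$

*Step (v): lower bound in part (ii).* Let $X^0$ be the frictionless optimal wealth, and define $dP_0/dP=(X_T^0)^{-k}e^{k\beta_0T}$. The process $(X_t^0)^{-\gamma}e^{k\beta_0t}$ is the state price density, so $\Psi=X/X^0$ is a $P_0$-supermartingale for every strategy. Under $P_0$, the process $z^0=\ell+\log(S/X^0)$ is a Brownian motion with drift $-\nu_0$ and variance rate $2\nu_0$.

Fix $r\in(0,\rho)$ and $\delta\in(0,1)$. Put $t=r\ell$ and $U=E_0[\Psi_T^{-k}\mid\mathcal F_t]$. Since $E_0\Psi_t\le1$, the strategy's loss satisfies

$$e^{k\mathcal L}-1\ge E_0\big[U-1+k(\Psi_t-1)\big].$$

The integrand is nonnegative because $U\ge\Psi_t^{-k}$. We claim that, for large $\ell$, it is at least $1/K$ on the event

$$B=\{z_t^0\le(1-\delta)\Delta(T-t)/\kappa\}.$$

If $\Psi_t\le1/2$, this follows from strict convexity of $x^{-k}$. Otherwise $z_t\le z_t^0+\log2$. The upper bound in Theorem 4, restarted at $t$, then shows that the remaining loss is at least $\delta\Delta(T-t)-O(\ell^{1/3})$. (If $z_t<0$, use monotonicity first.) Hence $U\ge2\Psi_t^{-k}$ for large $\ell$. The claim follows because $2x^{-k}-1+k(x-1)$ has a positive minimum on $(0,\infty)$.

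Thus $\mathrm{LOS}\ge P_0(B)/K$. Let $d=1-(1+j_*)\nu_0\rho>0$. Evaluating the Gaussian probability and letting $\delta\downarrow0$ gives

$$\liminf_{\lambda\downarrow0}\frac{\log\mathrm{LOS}}\ell\ge-\inf_{0<r<\rho}\frac{(d+j_*\nu_0r)^2}{4\nu_0r}.$$

If $j_\rho<j_*$, the infimum is attained at $r=d/(j_*\nu_0)$ and equals $j_*d=-f_\rho(j_*)$. Otherwise it is approached as $r\uparrow\rho$ and equals $-f_\rho(j_\rho)$. This matches Step (iii). $\square$

### A.5. Proofs of Remaining Results

*Proof of Proposition 6.* Let $G=\log X+\kappa z$. Inequality (15), which holds for all $T$ with $\log(2+T)$ in place of $\log T$, gives

$$\log\mathrm{CE}_T(\theta)\le\beta_*T+AT^{1/3}+K\log(2+T)-\tfrac1k\log Ee^{-k(G_\tau-\beta_*\tau)} .$$

Let $\hat\xi=\kappa+(1-\kappa)y_*$. The definition of $y_*$ gives $\mu-k\sigma^2\hat\xi=\sigma^2y_*$, so $W$ has drift $-k\sigma\hat\xi$ under $Q_*$. By Jensen's inequality and (3),

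$$-\tfrac1k\log Ee^{-k(G_\tau-\beta_*\tau)}\le E_{Q_*}\Big[G_\tau-\beta_*\tau+\tfrac{k\sigma^2}2\hat\xi^2\tau\Big]=\kappa\ell-(1-\kappa)E_{Q_*}\!\int_0^\tau\Big(\tfrac{\sigma^2}2(Y-y_*)^2+\eta\Big)dt .\qquad\square$$

*Proof of Proposition 7.* (i) Let $\lambda'=\lambda\delta^{-\alpha}$ with $\delta\in(0,1)$. If $\dot\theta$ yields wealth $X$ under $\lambda$, then $\delta\dot\theta$ yields $\delta X+(1-\delta)(C_0+\theta_0S)\ge\delta X$ under $\lambda'$. Together with monotonicity, this proves the claim.

(ii) The same argument gives $|V(T,\lambda')-V(T,\lambda)|\le\alpha^{-1}|\log(\lambda'/\lambda)|$. The new value lies between the values for the two extreme constant impacts.

(iii) By Lemma 8, $M_T$ replaces $\Xi_T$ in (8). If $0<m\le k\sigma^2$, use the event $\{\max L\le1,\ L_T\ge-1\}$, whose $P_*$-probability is at least $T^{-3/2}/K$. The other cases are unchanged, so (8) holds with $A=0$.

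For (9), keep Step (ii) of its proof, hold until $T-1$, and then sell at the normalized rate $\upsilon$. Normalized cash is at least $(\frac\upsilon2\int_{T-1}^TS\,dt)^\xi$, whose moment of order $-k$ is at most $Ke^{-k\beta_*T}$. Section A.3 now applies with $A=0$, running the feedback of its Step (iii) for the horizon $T-2$. $\square$
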